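\documentclass{amsart}
\usepackage[english]{babel}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\def\eps{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title[Convoys and Throughput Collapse]{Convoys and Throughput Collapse in a Network with Several Levels of Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A series of $L$ pools of servers, with blocking after service and first-come first-served transfers, is analyzed when the pool sizes are proportional to a large parameter $N$. Jobs are i.i.d., but the service times of one job at different levels may be dependent. Let $\rho_j$ be the mean service time at level $j$ divided by the relative size of this level. The usual staffing rule takes the saturated throughput to be $N/\max_j\rho_j$, whereas work conservation guarantees only about $N/\sum_j\rho_j$. We show that the second value cannot be improved. For any prescribed $(\rho_j)$, up to arbitrarily small errors, it is the long-run throughput for an open set of service distributions, for all large $N$ and all initial states, provided that the first pool is sufficiently large compared with the others. Waiting rooms of any given size proportional to $N$ are allowed. Thus the throughput can fall below the bottleneck rate by a factor arbitrarily close to $L$, no universal safety factor prevents blocking in a two-level call center, and, with Poisson arrivals, this feedforward network can be unstable when the load of each level is close to $1/L$. The proof combines a sample path analysis of a convoy of jobs with exponential estimates on its creation and destruction.
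\end{abstract}

\maketitle

\hrule
\tableofcontents
\hrule
\bigskip

\section{Introduction}
In the emergency call center studied by B{\oe}uf and Robert~\cite{BR}, an urgent call is examined by an operator of a first pool and then handed over to a specialist. The first operator stays on the line until a specialist is free, and is blocked in the meantime. The designer has to decide how many specialists are needed for blocking to be negligible. Let $r$ be the ratio of the numbers of operators at levels $2$ and $1$, and let $r_c$ be the ratio of the mean amounts of work that a call brings to these levels. For exponential durations and one class of urgent calls, it is proved in~\cite{BR} that blocking disappears in a large system when $r{>}r_c$, and that the fraction of blocked operators approaches $1{-}r/r_c$ when $r{<}r_c$.

This is an instance of a principle commonly used to dimension large multi-stage systems: fluctuations average out, and the capacity is that of the slowest stage. Durations need not be exponential, however, and a call which is long to examine may well be long to treat. We ask whether the principle survives such dependence and, if it does not, what can be guaranteed from the mean durations alone. It turns out that the levels may end up working one at a time, however many servers they have.

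\subsection*{A Queueing Description of the Network}
There are $L{\geq}2$ levels, and each job visits all of them in order.
\begin{enumerate}
\item Level $j$ has $C_j$ servers. For $j{\geq}2$, it is preceded by a waiting room with $B_j{\geq}0$ places.
\item A job which ends its service at level $j{-}1$ joins the queue of level $j$, which is served in order of arrival. The first $B_j$ jobs of this queue stay in the waiting room. Each of the others keeps its server of level $j{-}1$, which is then \emph{blocked}.
\item The input is saturated: when a server of level $1$ is released, it \emph{admits} a new job at once.
\item The vectors $S{=}(S_1,\ldots,S_L)$ of service times of successive jobs are i.i.d. The coordinates of $S$ may be dependent.
\end{enumerate}
With $L{=}2$, $B_2{=}0$ and independent exponential coordinates, this is the model of~\cite{BR} when all calls are urgent.

\subsection*{Literature}
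\subsubsection*{Large Networks with Blocking}
Petri net models of the call center are analyzed by Allamigeon, B{\oe}uf and Gaubert~\cite{ABG17} and by Allamigeon, Boyet and Gaubert~\cite{ABG21}. Without priority rules their fluid dynamics is monotone and the throughput is given by a bottleneck formula. The anomalies reported there occur in nets with priorities. Zychlinski, Mandelbaum and Mom\v{c}ilovi\'c~\cite{ZMM} derive fluid limits for Markovian many-server queues in tandem with blocking.

\subsubsection*{Dependent Service Times}
For single-server stations, the effect of dependence on a series of queues has been studied by Kelly~\cite{Kelly}, Pinedo and Wolff~\cite{PW}, Ziedins~\cite{Ziedins} and Browning~\cite{Browning}. In these models one long job can stop a station. In ours the service distribution is fixed while $N$ grows, so that a loss of throughput has to be a collective effect.

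\subsubsection*{Instability and Synchronization}
Rybko and Stolyar~\cite{RS} and Bramson~\cite{Bramson} gave networks which are unstable although all loads are less than one. Such examples rely on feedback in the routing. Conditions on sums of loads appear in this context through the virtual stations of Dai and Vande Vate~\cite{DV}. Large networks with several stable states, or with oscillations, are analyzed by Antunes et al.~\cite{AFRT}, Rybko, Shlosman and Vladimirov~\cite{RSV}, and Stolyar and Yudovina~\cite{SY}. Closest in spirit is the work of Ao et al.~\cite{ADLS} on a deterministic model of memory-constrained service, where synchronization and evictions can halve the throughput and a limit on the admission rate is a remedy. The term \emph{convoy} comes from the self-sustained queues for database locks described by Blasgen et al.~\cite{Blasgen}.

Our network has no feedback route, no priority and no lost work. To the best of our knowledge, neither the failure of the bottleneck principle in its many-server limit nor the extent of this failure was known.

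\subsection*{Contributions}
Let $C_1{=}N$, $C_j{\sim}c_jN$ and $\rho_j{=}\E(S_j)/c_j$. Up to a term vanishing with $1/N$, the long-run throughput divided by $N$ always lies between
\begin{equation}\label{eq:two}
\frac{1}{\rho_1+\cdots+\rho_L}\qquad\text{and}\qquad\frac{1}{\max(\rho_1,\ldots,\rho_L)}.
\end{equation}
These bounds are elementary and no novelty is claimed for them. The main result, Theorem~\ref{thm:main}, is that \emph{the lower bound is sharp}. Prescribe $(\rho_j)$ and a tolerance. If $c_2{+}\cdots{+}c_L$ is small enough and $B_j{\leq}bN$ for some given $b$, there is an open set of service distributions which have these $\rho_j$ and attain the lower bound, within the tolerance, for all large $N$ and all initial states. This set contains mixtures of products of Erlang distributions, so the phenomenon occurs in finite Markov processes at equilibrium.

There are three consequences, all for suitable pool ratios and distributions.
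\begin{enumerate}
\item The worst ratio of the throughput to the bottleneck rate is exactly $1/L$. See Corollary~\ref{cor:L}.
\item With two levels, the fraction of blocked operators can be arbitrarily close to $r_c/(r{+}r_c)$, and this is the worst case. This holds for any prescribed safety factor $r/r_c$. See Corollary~\ref{cor:two}.
\item With Poisson arrivals at rate $\lambda N$, the threshold below which rate stability is guaranteed is $\lambda\sum_j\rho_j{=}1$. When $\lambda\max_j\rho_j{<}1{<}\lambda\sum_j\rho_j$, the network can operate with no waiting for a time exponential in $N$ and yet be unstable. See Theorem~\ref{thm:open}.
\end{enumerate}
For bounded service times, Corollary~\ref{cor:pace} shows that a simple restriction of admissions restores the bottleneck rate.

These are worst-case results. The distributions we construct are highly variable, and the constants are not optimized. We do not determine the worst case for pools of comparable sizes, equal pools for example.

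\subsubsection*{A Heuristic Picture}
Take $L{=}2$ and $B_2{=}0$. Most jobs are \emph{light}, with negligible service times. A small fraction are \emph{heavy}: they need one unit of time at level $1$, and level $2$ needs a time $w$ to serve $N$ of them. When level $2$ is available, each server of level $1$ runs through light jobs until it finds a heavy one. So $N$ heavy jobs start almost together, while level $2$ is idle. One unit of time later they queue for level $2$. A server released by one of them most likely admits a light job, which joins the queue \emph{behind} the convoy and blocks this server again. Level $1$ therefore does no significant work until the whole convoy has gone, and then a new convoy is formed. The period is $1{+}w$ instead of $\max(1,w)$.

For $L{>}2$, small differences between the service times at level $1$ sort the convoy into classes, which occupy levels $2,\ldots,L$ one after the other.

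\subsubsection*{Mathematical Aspects}
A convoy competes with a smooth flow of jobs, and either may last for an exponentially long time. A limit theorem on finite time intervals cannot tell which one prevails. In the spirit of Freidlin and Wentzell~\cite{FW}, we compare exponential rates. A rare \emph{special} type of heavy job is added, so that a convoy can be created at a small exponential cost whatever the current state.

The difficulty is that special jobs can also damage a convoy. Some servers escape from it in each cycle, and their number may be multiplied from one cycle to the next. We show that, under a non-resonance condition, a bounded number of cycles with few special jobs brings this number back to its minimal order. A convoy can then be destroyed only by a long run of unusual cycles, or by other events less likely than its creation. The service distributions are defined in Section~\ref{sec:model}, the sample path analysis is done in Section~\ref{sec:det}, and the main results are proved in Section~\ref{sec:main}.

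\section{The Stochastic Model}\label{sec:model}
\subsection*{Notations}
Jobs admitted after time $0$ are numbered in order of admission. Their service vectors $(S^i)$ are i.i.d.\ with distribution $\nu\in\mathcal P$, where $\mathcal P$ is the set of distributions on $(0,\infty)^L$ with finite means. The $\ell^1$-norm is denoted by $|\cdot|$, and $\mathcal P$ is endowed with the Wasserstein distance, the infimum of $\E|S{-}S'|$ over couplings.

A server is \emph{free} if it holds no job. Ties in a queue are broken by order of admission, and trajectories are right-continuous. The initial state is any configuration compatible with the rules, with finite remaining service times. A backward induction on the levels shows that each job leaves in finite time. The network holds at most $Q{=}\sum_jC_j{+}\sum_jB_j$ jobs.

\subsection*{Scaling}
For constants $c_1{=}1$, $c_2,\ldots,c_L{>}0$ and $b{\geq}0$, we assume that
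\[
C_1=N,\qquad \lim_{N\to+\infty}C_j/N=c_j,\qquad B_j\leq bN.
\]
Let $\rho_j{=}\E(S_j)/c_j$ and $\rho_j^N{=}N\E(S_j)/C_j$. If $A(t)$ is the number of admissions in $(0,t]$, the scaled lower and upper throughputs are
\[
\underline\theta_N=\liminf_{t\to+\infty}\frac{A(t)}{Nt},\qquad \overline\theta_N=\limsup_{t\to+\infty}\frac{A(t)}{Nt}.
\]

\subsection*{Work Conservation}
An instant is \emph{busy} if there is a level $j{\geq}2$ all of whose servers are serving, that is, neither free nor blocked.

\begin{lemma}\label{lem:busy}
If some job is waiting in a queue, the instant is busy. Otherwise all servers of level $1$ are serving.
\end{lemma}
\begin{proof}
If a job waits for level $i$, this level has no free server. Let $j{\geq}i$ be the last level with no free server. Either $j{=}L$ or the queue of level $j{+}1$ is empty, so no server of level $j$ is blocked. The second assertion is due to saturation.
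\end{proof}

\begin{proposition}\label{prop:bounds}
For any $\nu\in\mathcal P$ and any initial state, almost surely,
\[
\frac{1}{\rho_1^N+\cdots+\rho_L^N}\leq\underline\theta_N\leq\overline\theta_N\leq\frac{1}{\max_j\rho_j^N}.
\]
\end{proposition}
\begin{proof}
Let $U_j(t)$ be the amount of service given by level $j$ in $(0,t]$. By Lemma~\ref{lem:busy},
\[
\max_j U_j(t)/C_j\leq t\leq\sum_jU_j(t)/C_j.
\]
The difference between $U_j(t)$ and $\sum_{i\leq A(t)}S^i_j$ is at most a constant plus $Q\max_{i\leq A(t)}S_j^i$. By the law of large numbers, $A(t)$ is finite, tends to infinity, and
\begin{equation}\label{eq:U}
U_j(t)=\E(S_j)A(t)+o(A(t)).
\end{equation}
The result follows.
\end{proof}

\subsection*{A Family of Service Distributions}
Fix $w{>}0$ such that $1/w\notin\N$, which is the non-resonance condition, and a probability vector $(\pi_2,\ldots,\pi_L)$ with positive entries. Define
\[
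m=\lceil 1/w\rceil,\quad \kappa=\tfrac13\min\big(mw-1,\,1-(m{-}1)w\big),\quad g=4m+4,\quad\alpha=\pi_2/64.
\]
Note that $0{<}\kappa{\leq}1/3$ and $w{\geq}6\kappa$. Fix an accuracy $\xi$ such that
\[
0<\xi\leq\min\big(\kappa/(4m),\,w\pi_2/8\big),
\]
and let $\gamma{=}\xi/L$. Take $V{\geq}7(1{+}w)$ so large that $\eta{=}\xi/(4gV)$ satisfies
\begin{equation}\label{eq:V}
\eta<\pi_2\quad\text{and}\quad (6/V)\log(1/\eta)<\alpha/2,
\end{equation}
and let $K{=}\lceil48\alpha V/\xi\rceil$. \emph{Constants implicit in the notation $O(\cdot)$ depend only on $L$ and on the parameters of this paragraph.}

The other parameters are chosen in the following order. Each occurrence of ``small enough'' refers to finitely many conditions, met in the proofs, which involve only earlier parameters.
\begin{enumerate}
\item $\eps{>}0$ is small enough.
\item $c_2,\ldots,c_L{>}0$ with $c_2{+}\cdots{+}c_L{\leq}\eps/2$ and $b{\geq}0$ are arbitrary. We set $a{=}\lceil6L(2{+}Lb)\rceil$.
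\item $q\in(0,1/2)$ satisfies $2^{2a}(2q)^\eps{\leq}e^{-4\alpha}$. We set $a'{=}\lceil4/q\rceil$.
\item $\delta{>}0$ is small enough. In particular $2L\delta{\leq}\eps$ and $2\delta{\leq}\gamma$.
\item $\zeta\in(0,q)$ is small enough.
\item $N$ is large enough. In particular $C_2{+}\cdots{+}C_L{\leq}\eps N$ and $|C_j/(c_jN){-}1|{\leq}\eps$, so that $6LQ{\leq}aN$.
\end{enumerate}

There are $L{+}1$ \emph{types} of jobs. With $(e_j)$ the canonical basis of $\R^L$, their probabilities and \emph{base vectors} are as follows.
\[
\begin{array}{l|c|c}
\text{type}&\text{probability}&\text{base vector}\\\hline
\text{light}&1-q&0\\
\text{ordinary, of class } j\in\{2,\ldots,L\}&q(\pi_j-\eta\ind{j=2})&(1+(j{-}2)\gamma)e_1+wc_je_j\\
\text{special, of class } 2&q\eta&e_1+Vc_2e_2
\end{array}
\]
Ordinary and special jobs are called \emph{heavy}. Let $\nu_0$ be the distribution of the base vector plus $(\delta,\ldots,\delta)$.

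A distribution $\nu\in\mathcal P$ is \emph{admissible} if a job with service vector $S\sim\nu$ can be randomly marked, either with a type or as \emph{defective}, in such a way that
\begin{itemize}
\item given that the job is not defective, its type has the above distribution;
\item if it has a type, each coordinate of $S$ exceeds that of the base vector by an amount in $[\delta/2,2\delta]$;
\item $\E\big((1{+}|S|)\ind{\text{defective}}\big)\leq\zeta$.
\end{itemize}
A defective job is neither light nor heavy. Since $(L{-}2)\gamma{<}\xi$ and $\eta V{<}\xi$, for $\delta$ and $\zeta$ small enough every admissible distribution satisfies
\begin{equation}\label{eq:loads}
|\rho_1/q-1|\leq\xi,\qquad|\rho_j/q-w\pi_j|\leq\xi,\quad 2\leq j\leq L.
\end{equation}

\begin{lemma}\label{lem:open}
All distributions in some neighborhood of $\nu_0$ are admissible.
\end{lemma}
\begin{proof}
Couple $S\sim\nu$ and $S^0\sim\nu_0$ with $\E|S{-}S^0|{\leq}d$. The event $\{|S{-}S^0|{>}\delta/2\}$ has probability at most $2d/\delta$. By an auxiliary randomization, enlarge it to an event $D$ whose conditional probability is the same for all atoms of $\nu_0$. One can take $\P(D){\leq}2d/(\delta p_0)$, where $p_0$ is the smallest mass of an atom. Mark the job as defective on $D$, and with the type of $S^0$ otherwise. Then $\E((1{+}|S|)\mathbf 1_D)\leq d+(1{+}\max|S^0|)\P(D)$, which is at most $\zeta$ for $d$ small.
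\end{proof}

\section{Analysis of an Auxiliary Deterministic System}\label{sec:det}
In this section the input is a fixed sequence of marked jobs. A state is \emph{clean} if at most $\delta N$ of the jobs present are defective, the others having a type. The initial state is assumed to be clean.

The \emph{mass} of a set of jobs is its cardinality divided by $N$. For a time interval $I\subset(0,\infty)$, $H(I)$ is the mass of heavy jobs admitted during $I$. We write $H(s,t]$ for $H((s,t])$, and similarly for other intervals. The \emph{weight} of an ordinary job is $w/N$ and that of a special job is $V/N$. The base service time at level $j$ of a job of class $j$ is thus $c_jN$ times its weight. The service time at level $1$ of a heavy job is in $[1,1{+}\xi]$.

A heavy job of class $j$ is \emph{dispatched} when it starts its service at level $j$. Its \emph{transit interval} is the closed interval from the end of its service at level $1$ to its dispatch. It is \emph{pending} at time $t$ if it is admitted by time $t$ and dispatched after time $t$. The mass of jobs pending at time $t$ is $y(t)$. An instant is \emph{full} if at least $(1{-}\eps)N$ servers of level $1$ are serving heavy jobs.

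\subsection{Regular Inputs}
Cut the sequence of heavy jobs of the input into successive \emph{groups} of $gN$ jobs. A set of heavy jobs is \emph{typical} if its special jobs have a total weight at most $\xi/2$. Throughout Section~\ref{sec:det} the input is assumed to be \emph{regular}, in the following sense.
\begin{itemize}
\item[(R1)] Among any $2aN$ consecutive jobs, at most $\eps N$ are not light.
\item[(R2)] Among any $a'N$ consecutive jobs, more than $N$ are heavy.
\item[(R3)] For each $i$, there are at most $\delta N$ defective jobs $k{\leq}i$ such that $i{-}k\leq2aa'N(1{+}|S^k|)$.
\item[(R4)] Among any $\lceil N/2\rceil$ consecutive heavy jobs, at least $\pi_2N/4$ are of class $2$.
\item[(R5)] Among any $K$ consecutive groups, at least one is typical.
\end{itemize}

\begin{lemma}\label{lem:basic}
The following properties hold. The first two do not require regularity or a clean initial state.
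\begin{enumerate}
\item[(i)] $H(I){\leq}1$ for any half-open interval $I$ of length $1$. If $s{\geq}2$ is full and $s{\leq}t{\leq}s{+}1$, then
\[
H(s,t]\leq\eps+H(s-1-\xi,t-1].
\]
\item[(ii)] At most $aN(1{+}|S|)$ heavy jobs are admitted during the closed sojourn interval of a job with service vector $S$.
\item[(iii)] At any time, at most $2\delta N$ defective jobs are present.
\item[(iv)] $H(I){\leq}\eps$ for any interval $I$ contained in a transit interval.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Two heavy admissions by one server are at least one unit of time apart. If $s$ is full, then $H(s{-}1{-}\xi,s]{\geq}1{-}\eps$. Subtract this inequality from $H(t{-}1,t]{\leq}1$.

(ii) A job admitted while a given job waits for level $j$ cannot enter level $j$ before it. Hence at most $Q$ jobs are admitted in the interior of one waiting period. At most $N(S_j{+}1)$ heavy jobs are admitted during a closed service period of length $S_j$. The total is at most $(L{-}1)Q+N(|S|{+}L)\leq aN(1{+}|S|)$.

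(iii) By (R2), a run of consecutive jobs with at most $xN$ heavy ones, $x{>}0$, has fewer than $a'N\lceil x\rceil$ jobs. So by (ii), if job $k$ is present when $i$ jobs have been admitted, then $i{-}k\leq2aa'N(1{+}|S^k|)$. Apply (R3) and add the defective jobs of the initial state.

(iv) A transit interval is the union of its two endpoints, at most $L{-}1$ open waiting periods, and at most $L{-}2$ closed service periods of length at most $2\delta$. During such a service period, a server admits at most five non-defective jobs. At most $(L{-}1)Q{+}5(L{-}2)N{+}2N\leq aN$ non-defective jobs are therefore admitted during the transit interval. By (R1), fewer than $2aN$ jobs are admitted in all, and at most $\eps N$ of them are heavy.
\end{proof}

The next lemma compares elapsed time with dispatched weight, in both directions.

\begin{lemma}\label{lem:work}
Let $0{\leq}s{\leq}t$.
\begin{enumerate}
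\item[(i)] For each $j$, the weight of the jobs of class $j$ dispatched in $[s,t]$ is at most $(1{+}\eps)(t{-}s)+V\eps$.
\item[(ii)] Suppose that $(s,t)$ contains no full instant, or is contained in a transit interval. If $W$ is the weight of the jobs dispatched in $(s,t)$, then
\[
t-s\leq(1+O(\eps))W+O(\eps).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) All of these jobs but at most $C_j{\leq}\eps N$ receive their whole service at level $j$ in $[s,t]$. This level gives at most $C_j(t{-}s)\leq(1{+}\eps)c_jN(t{-}s)$ units of service in this interval.

(ii) Call \emph{minor} the service given to defective jobs, and the service given to other jobs in excess of their base vectors. By Lemma~\ref{lem:basic}(i) and (R2), at most $Q{+}a'N(t{-}s{+}1)$ jobs are present at some time of $(s,t)$. With Lemma~\ref{lem:basic}(iii), the amount $M$ of minor service in $(s,t)$ satisfies
\[
M\leq2L\delta\big(Q+a'N(t{-}s{+}1)\big)+2\delta N(t{-}s)\leq\eps(t{-}s{+}1)\min(\eps N,C_2,\ldots,C_L),
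\]
for $\delta$ small enough.

The busy time in $(s,t)$ is at most $\sum_{j\geq2}(U_j(t){-}U_j(s))/C_j$. A job whose service at a level $j{\geq}2$ in $(s,t)$ is not all minor is either dispatched in $(s,t)$ or is one of the at most $\eps N$ jobs being served at these levels at time $s$. The busy time is thus at most
\[
(W+V\eps)/(1-\eps)+\eps(t-s+1).
\]

By Lemma~\ref{lem:busy}, at an instant which is neither busy nor full, more than $\eps N$ servers of level $1$ give minor service. Such instants have a total length at most $M/(\eps N)\leq\eps(t{-}s{+}1)$. By the same lemma, the non-busy instants of a transit interval have a total length at most $2L\delta{\leq}\eps$. In both cases
\[
t-s\leq(W+V\eps)/(1-\eps)+2\eps(t-s+1),
\]
which gives (ii).
\end{proof}

If $R$ is the dispatch time of some job, let $R^+{\geq}R$ be the last dispatch time of the heavy jobs which have ended their service at level $1$ by time $R$. From this definition,
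\begin{equation}\label{eq:plus}
\begin{gathered}
[R,R^+]\text{ is contained in a transit interval, and}\\
\text{each job pending at time }R^+\text{ was admitted after }R-1-\xi.
\end{gathered}
\end{equation}

\subsection{A Cycle of the Convoy}
We now make the heuristic picture precise.

\begin{proposition}\label{prop:cycle}
There are constants $\Lambda{\geq}1$ and $y_*{>}0$, depending only on the parameters chosen before $\eps$, with the following property. If $T{\geq}2$ and $y{=}\max(y(T),\eps)\leq y_*$, there exists $T'{>}T$ such that
\begin{enumerate}
\item[(a)] each subinterval of $[T,T{+}1]$ of length $\xi$ contains a full instant;
\item[(b)] $y(T')\leq\Lambda y$ and $1/2\leq H(T,T']\leq1{+}\xi$;
\item[(c)] $T'{-}T\geq1{+}w{-}2\xi$ and, if the set of heavy jobs admitted in $(T,T']$ is typical, $T'{-}T\leq1{+}w{+}2\xi$;
\item[(d)] $H[T{+}1{+}\xi,T']\leq2\eps$, and each job pending at time $T'$ was admitted after $T'{-}1{-}2\xi$;
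\item[(e)] $H(T{+}1{-}\kappa,T']=O(z{+}\eps)$, where $z{\leq}y$ is the mass of the jobs pending at time $T$ which are dispatched by time $T{+}\kappa$ or were admitted after $T{-}3\kappa$.
\end{enumerate}
\end{proposition}
The interval $(T,T']$ will be called a \emph{cycle}. It is \emph{typical} if its set of heavy admissions is typical.
\begin{proof}
The constant $y_*$ is taken small enough for the inequalities below to hold.

\emph{Step 1. Level $1$ is filled.} A job dispatched in $(T,T{+}1]$ is pending at time $T$. By Lemma~\ref{lem:work}(ii), a subinterval of $[T,T{+}1]$ with no full instant has length $O(y)$. This proves (a), and shows that the first full instant $F{\geq}T$ satisfies $F{\leq}T{+}\kappa$. The jobs dispatched in $(T,F)$ are then counted in $z$, so the same lemma gives
\begin{equation}\label{eq:F}
F-T=O(z+\eps),\quad\text{and in particular}\quad F-T+2\delta<\gamma.
\end{equation}
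The \emph{convoy} is the set of heavy jobs admitted in $(T,F]$. Its mass is between $1{-}2y{\geq}1/2$ and $1$. Its weight $W$ satisfies $w(1{-}2y){\leq}W{\leq}V$. By~\eqref{eq:F}, its jobs of class $j$ end their service at level $1$ in
\[
\big(T+1+(j{-}2)\gamma,\;T+1+(j{-}1)\gamma\big).
\]
They therefore join the queue of level $2$ in increasing order of class, all before $T{+}1{+}\xi$. Those of class $2$ have joined it by time $G{=}F{+}1{+}2\delta<T{+}1{+}\xi$.

\emph{Step 2. The classes are served one after the other.} Only jobs of the convoy are considered in this step. Let $R$ be their last dispatch time. For $2{\leq}j{\leq}L{+}1$, let $d_j$ be the first dispatch time of a job of class at least $j$, with $d_j{=}R$ if there is none. Then $T{+}1\leq d_2\leq\cdots\leq d_{L+1}{=}R$.

We claim that all jobs of class $j$ but at most $\eps N$ are dispatched in $[d_j,d_{j+1}]$. This is clear if there is no job of a larger class. Otherwise let $x$ be such a job, dispatched at time $d_{j+1}$. It has entered level $j$ before this time. A job of class $j$ dispatched after $d_{j+1}$ is thus ahead of $x$ in the queue of level $2$ and behind $x$ in the queue of level $j$. So $x$ overtakes it at some level $i$, $2{\leq}i{<}j$, and it is being served at level $i$ just before $x$ ends its service there. There are at most $C_2{+}\cdots{+}C_L\leq\eps N$ such jobs, which proves the claim.

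By Lemma~\ref{lem:work}(i), summed over the classes, $W\leq(1{+}\eps)(R{-}T{-}1)+2LV\eps$. Hence
\begin{equation}\label{eq:R}
R\geq T+1+W-O(\eps)\geq T+1+w-2\xi.
\end{equation}
We set $T'{=}R^+$. The lower bound in (c) holds.

\emph{Step 3. Heavy admissions almost stop.} By (R4), the jobs of class $2$ of the convoy have a weight at least $w\pi_2/4{\geq}2\xi$. By Lemma~\ref{lem:work}(i), one of them is dispatched after $T{+}1{+}\xi$, and its transit interval contains $[G,T{+}1{+}\xi]$. The transit interval of the last dispatched job of the convoy contains $[T{+}1{+}\xi,R]$. With~\eqref{eq:plus} and Lemma~\ref{lem:basic}(iv), we obtain
\begin{equation}\label{eq:stop}
H[T+1+\xi,T']\leq2\eps,\qquad H[G,T']\leq3\eps.
\end{equation}

\emph{Step 4. Few servers escape at the front.} By (a), there is a full instant $F'$ in $[T{+}1{-}2\kappa,T{+}1{-}\kappa]$. Note that $F'{>}T$ and $G{-}F'{<}1$. Let $\mathcal J$ be the set of heavy jobs being served at level $1$ at time $F'$, and let $\mathcal J'$ be the subset of those dispatched by time $G$. Let $s$ be the minimum of $G$ and of the times at which the jobs of $\mathcal J{\setminus}\mathcal J'$ end their service at level $1$.

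The interval $[s,G)$ is empty or contained in a transit interval, so $H[s,G){\leq}\eps$. In $(F',s)$, each server admits at most one heavy job, and the servers of $\mathcal J{\setminus}\mathcal J'$ admit none. Since $F'$ is full, $H(F',s)$ is at most $\eps$ plus the mass of $\mathcal J'$.

A job of $\mathcal J'$ was admitted after $F'{-}1{-}\xi\geq T{-}3\kappa$. If it was admitted by time $T$, it is counted in $z$. Otherwise it is dispatched in $[T{+}1,G]$. By Lemma~\ref{lem:work}(i) and~\eqref{eq:F}, the mass of $\mathcal J'$ is therefore $O(z{+}\eps)$. Together with~\eqref{eq:stop}, this proves (e).

\emph{Step 5. Conclusion.} Lemma~\ref{lem:basic}(i) gives $H(F,T{+}1]{\leq}2y$, so $H(F,T']{=}O(y)$ by (e). The jobs outside the convoy which are pending at some time of $[T,T']$ thus have a mass $O(y)$. This gives (b). Lemma~\ref{lem:work}(ii), applied to $(T{+}1{+}\xi,R)$ and to $(R,T')$, gives
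\[
R\leq T+1+\xi+W+O(y),\qquad T'-R=O(y).
\]
In a typical cycle $W{\leq}w{+}\xi/2$, and the upper bound in (c) follows. Finally (d) is a consequence of~\eqref{eq:plus}, \eqref{eq:stop} and $T'{-}R{\leq}\xi$.
\end{proof}

\subsection{Persistence of the Convoy}
Property (b) allows the pending mass to grow geometrically. The non-resonance condition stops this growth. A server which has escaped runs with a period close to $1$, while the convoy has a period close to $1{+}w$. When it is traced backward, its position in the cycle increases by about $w$ at each step, until it falls in the part of the cycle where there are almost no heavy admissions.

\begin{proposition}\label{prop:recover}
There is a constant $\Lambda_1{\geq}2$, depending only on the parameters chosen before $\eps$, such that, if $(T_k,T_{k+1}]$, $0{\leq}k{<}2m$, are consecutive typical cycles, then $y(T_{2m})\leq\Lambda_1\eps$.
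\end{proposition}
\begin{proof}
Letters (a) to (e) refer to Proposition~\ref{prop:cycle}. By (c), $|T_k{-}T_{k-1}{-}1{-}w|\leq2\xi$. Write $H_k(I){=}H(T_k{+}I)$. For $1{\leq}k{<}2m$ and $\xi{\leq}u{\leq}v{\leq}1$, there is by (a) a full instant $s$ in $[T_k{+}u{-}\xi,T_k{+}u]$. Lemma~\ref{lem:basic}(i), with $t{=}T_k{+}v$, gives
\begin{equation}\label{eq:shift}
H_k(u,v]\leq\eps+H_{k-1}(u+w-4\xi,\;v+w+2\xi].
\end{equation}

Let $m{\leq}k{<}2m$, and let $z_k$ be the quantity $z$ of (e) for $T{=}T_k$. Since $T_k{-}3\kappa\geq T_{k-1}{+}1{+}\xi$, Property (d) gives $H(T_k{-}3\kappa,T_k]\leq2\eps$. Again by (d), a job pending at time $T_k$ and dispatched by time $T_k{+}\kappa$ was admitted in $(T_k{-}1{-}2\xi,T_k{-}1{+}\kappa]$. Hence $z_k\leq2\eps+H_{k-1}(I_1)$, where
\[
I_i=\big(i(w-4\xi),\;i(w+2\xi)+\kappa\big].
\]
The definition of $\kappa$ and the inequality $4m\xi{\leq}\kappa$ imply that
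\[
I_i\subset[\xi,1]\quad\text{for }1\leq i<m,\qquad I_m\subset[1+\xi,\,1+w-2\xi].
\]
We apply~\eqref{eq:shift} $m{-}1$ times and then (d), to get
\[
z_k\leq(m+1)\eps+H_{k-m}(I_m)\leq(m+3)\eps.
\]
By (e), it follows that
\[
\ell_k:=H(T_k+1-\kappa,T_{k+1}]=O(\eps),\qquad m\leq k<2m.
\]

Now let $f_k(u){=}H(T_k{+}u,T_{k+1}]$. For $u{\geq}1{-}\kappa$ we have $f_k(u){\leq}\ell_k$. For $\xi{\leq}u{\leq}1{-}\kappa$, Relation~\eqref{eq:shift} with $v{=}1{-}\kappa$ gives
\[
f_k(u)\leq\ell_k+\eps+f_{k-1}(u+w-4\xi),
\]
because $v{+}w{+}2\xi\leq T_k{-}T_{k-1}$. By (d), $y(T_{2m})\leq f_{2m-1}(w{-}4\xi)$. The number $i(w{-}4\xi)$ is in $[\xi,1{-}\kappa]$ for $1{\leq}i{<}m$ and exceeds $1$ for $i{=}m$. Consequently
\[
y(T_{2m})\leq\sum_{k=m}^{2m-1}(\ell_k+\eps)=O(\eps).\qedhere
\]
\end{proof}

Define
\[
\beta=\frac{1+\xi}{1+w-2\xi}.
\]

\begin{proposition}\label{prop:persist}
If $T{\geq}2$ and $y(T){\leq}\Lambda_1\eps$, then $H(T,t]\leq\beta(t{-}T)+2$ for all $t{\geq}T$.
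\end{proposition}
\begin{proof}
Let $K_1{=}2(K{+}1)g$. We take $\eps$ so small that $\Lambda^{K_1}\Lambda_1\eps\leq y_*$. By Proposition~\ref{prop:cycle}(b), $K_1$ consecutive cycles can be constructed from time $T$. They admit at least $(K{+}1)gN$ consecutive heavy jobs. These include $K$ complete groups, one of which is typical by (R5).

A cycle admits at most $2N$ heavy jobs and a group has $(4m{+}4)N$ jobs. The typical group therefore contains all heavy jobs of $2m$ consecutive cycles, and these cycles are typical. By Proposition~\ref{prop:recover}, the pending mass at the end of the last one is at most $\Lambda_1\eps$, and the construction can start again from there.

The half-line $(T,\infty)$ is thus partitioned into cycles. Each has a length at least $1{+}w{-}2\xi$ and admits a mass at most $1{+}\xi$ of heavy jobs.
\end{proof}

\subsection{Creation of a Convoy}
Cut the sequence of heavy jobs of the input into successive \emph{blocks} of $n{=}\lceil6N/V\rceil$ jobs. A block is \emph{fast} if its first and last admissions are less than one unit of time apart. It is a \emph{trigger} if it is fast and all its jobs are special.

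\begin{proposition}\label{prop:trigger}
If the first job of a trigger is admitted at time $s$, then $H[s,t]\leq\beta(t{-}s)+6$ for all $t{\geq}s$.
\end{proposition}
\begin{proof}
The jobs of the trigger end their service at level $1$ in $[s{+}1,s{+}3]$. They are of class $2$ and their weight is at least $6$. By Lemma~\ref{lem:work}(i), their last dispatch time $R$ satisfies $R\geq s{+}7{-}O(\eps)\geq s{+}5$. Each of $[s{+}3,R]$ and $[R,R^+]$ is contained in a transit interval, so $H[s{+}3,R^+]{\leq}2\eps$. By~\eqref{eq:plus}, the jobs pending at time $R^+$ were admitted after $s{+}3$, hence $y(R^+){\leq}2\eps$. It remains to use $H[s,s{+}3){\leq}3$ and Proposition~\ref{prop:persist} with $T{=}R^+$.
\end{proof}

\section{Asymptotic Study of the Throughput}\label{sec:main}
The input is random again. We show that, on a suitable exponential time scale, a trigger appears well before the input ceases to be regular. This gives the main theorem, in Section~\ref{sec:sat}. Poisson arrivals are treated in Section~\ref{sec:poisson}.

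\subsection{The Saturated Network}\label{sec:sat}
We will use the Chernoff bounds
\[
\P(X\leq\mu/2)\leq e^{-\mu/8},\quad\P(X\geq2\mu)\leq e^{-\mu/3},\quad\P(X\geq x)\leq(e\mu/x)^x,
\]
valid for $x{>}0$ and a sum $X$ of independent Bernoulli variables with $\E(X){=}\mu$.

\begin{proposition}\label{prop:horizon}
Let $\nu$ be admissible and $\tau{=}e^{2\alpha N}$. For $N$ large enough and any clean initial state,
\[
\E\big(H(0,\tau]\big)\leq(1+\xi)\beta\tau.
\]
\end{proposition}
\begin{proof}
Represent the marked input by two independent i.i.d.\ sequences. The variable $Z_i$ tells whether job $i$ is heavy and, if it is not, gives its mark and its service vector. The variable $Y_k$ gives the type and the service vector of the $k$th heavy job.

\emph{Step 1. Regularity.} Let $J{=}gN\lceil e^{3\alpha N}\rceil$. Define a modified input by truncating all service times at $2\tau$, which affects only defective jobs, and by repeating periodically $Z_1,\ldots,Z_J$ and $Y_1,\ldots,Y_J$. For large $N$, each instance of (R1)--(R5) involves at most $J$ consecutive terms of one of the two sequences. For (R3) this is due to the truncation. These terms are therefore i.i.d. By periodicity, at most $J$ instances of each condition have to be checked.

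A job is heavy with probability at least $q/2$, and is not light with probability at most $2q$. The mean of the number of jobs counted in (R3) is at most $3aa'N\zeta$. The number of special jobs in a group has mean $\xi N/(4V)$, and the group is typical unless this number exceeds twice its mean. An instance of (R1), \ldots, (R5) thus fails with probability at most, respectively,
\[
2^{2aN}(2q)^{\eps N},\quad e^{-N/4},\quad(3eaa'\zeta/\delta)^{\delta N},\quad e^{-\pi_2N/16},\quad e^{-K\xi N/(12V)}.
\]
For $\zeta$ small enough, all these numbers are at most $e^{-4\alpha N}$. The modified input is regular with probability at least $1{-}5Je^{-4\alpha N}$, which tends to $1$. On this event, by (R2), the modified network admits fewer than $a'N(\tau{+}2)<J$ jobs by time $\tau{+}1$. The jobs then move in the same way in the true and modified networks up to this time.

\emph{Step 2. Triggers.} Consider the true input. Let $\mathcal G_k$ be the $\sigma$-field generated by the whole sequence $(Z_i)$ and by $Y_1,\ldots,Y_{kn}$. A heavy job stays at level $1$ for at least one unit of time. Changing the variables $Y_i$, $i{>}(k{-}1)n$, thus changes no admission time until one unit of time after the first admission of block $k$. The event that block $k$ is fast therefore belongs to $\mathcal G_{k-1}$.

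Given $\mathcal G_{k-1}$, all jobs of block $k$ are special with probability $\eta^n$, and $\eta^n{\geq}e^{-\alpha N/2}$ for large $N$ by~\eqref{eq:V}. Let $p{=}\lceil e^{\alpha N}\rceil$. The probability that there are at least $p$ fast blocks and that none of the first $p$ is a trigger is at most
\[
(1-\eta^n)^p\leq\exp\big({-}e^{\alpha N/2}\big).
\]

\emph{Step 3. Conclusion.} Exclude the exceptional events of Steps 1 and 2. Let $s$ be the first admission time of the first trigger, with $s{=}{+}\infty$ if there is none. For $t{<}s$, fewer than $p$ fast blocks are completely admitted by time $t$. At most $t$ other blocks are, since each takes at least one unit of time. As $n/N\leq1/(1{+}w)\leq\min(\beta,1)$ for large $N$,
\[
H(0,t]\leq(t+p+1)n/N\leq\beta t+p+1,\qquad t<s.
\]
If $s{\leq}\tau$, the trigger is admitted by time $\tau{+}1$. It is then also a trigger of the modified network, to which Proposition~\ref{prop:trigger} applies. In all cases $H(0,\tau]\leq\beta\tau{+}p{+}7$.

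On the exceptional events, whose probabilities vanish uniformly in the initial state, we use $H(0,\tau]{\leq}\tau{+}1$. Since $p/\tau$ tends to $0$, the result follows.
\end{proof}

\begin{theorem}[Sharpness of the Lower Bound]\label{thm:main}
Let $L{\geq}2$, $\rho_1^*,\ldots,\rho_L^*{>}0$ and $\eps_0{>}0$. There exists $r_0{>}0$ such that, whenever $c_2{+}\cdots{+}c_L\leq r_0$ and for any $b{\geq}0$, there is a non-empty open set $\mathcal U\subset\mathcal P$ with the following properties. For each $\nu\in\mathcal U$,
\begin{enumerate}
\item $|\rho_j-\rho_j^*|\leq\eps_0$ for $1{\leq}j{\leq}L$;
\item for all $N$ large enough and any initial state, almost surely,
\[
\frac{1-\eps_0}{\rho_1+\cdots+\rho_L}\leq\underline\theta_N\leq\overline\theta_N\leq\frac{1+\eps_0}{\rho_1+\cdots+\rho_L}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bound is given by Proposition~\ref{prop:bounds}. For the upper bound, consider first an admissible distribution. Mark all jobs of the initial state as defective, and let $D_0$ be $Q$ plus their total remaining service time.

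Let $t_1$ be the first time at which the state is clean, and $t_{k+1}$ the first such time in $[t_k{+}\tau,\infty)$. Set $X_k{=}H(t_k,t_k{+}\tau]$ if $t_k$ is finite, and $X_k{=}0$ otherwise. The admission time of a job, and the trajectory before this time, are determined by the previous jobs. So $A(t_k)$ is a stopping time of the marked input, and the later jobs are i.i.d.\ and independent of the past. By Proposition~\ref{prop:horizon}, the conditional mean of $X_k$ given this past is at most $(1{+}\xi)\beta\tau$. Also $0{\leq}X_k{\leq}\tau{+}1$. The Azuma--Hoeffding inequality gives
\[
X_1+\cdots+X_l\leq(1+2\xi)\beta\tau l+\Xi\quad\text{for all }l\geq0.
\]
Here and below $N$ is fixed, and $\Xi$ denotes a random variable, which may change from line to line, such that $\P(\Xi{>}x)$ tends to $0$ as $x{\to}{+}\infty$, uniformly in the initial state.

At most $t/\tau{+}1$ of the intervals $(t_k,t_k{+}\tau]$ meet $(0,t]$. Just before a heavy admission outside these intervals, the state is not clean. Such an admission therefore occurs in the closed sojourn intervals of more than $\delta N$ defective jobs. By Lemma~\ref{lem:basic}(ii), the number of these admissions up to time $t$ is at most
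\[
\frac a\delta\Big(D_0+\sum_{i\leq A(t)}(1+|S^i|)\ind{i\text{ defective}}\Big).
\]
By the law of large numbers, the last sum is at most $2\zeta A(t){+}\Xi$, and $NH(0,t]\geq(q{-}2\zeta)A(t){-}\Xi$. Take $\zeta$ so small that $q{-}2\zeta{-}2a\zeta/\delta\geq(1{-}\xi)q$. We obtain, for all $t{\geq}0$,
\begin{equation}\label{eq:unif}
A(t)\leq\theta_*Nt+\frac{aD_0}{\delta(1-\xi)q}+\Xi,\qquad\text{with }\theta_*=\frac{(1+2\xi)\beta}{(1-\xi)q}.
\end{equation}
Thus $\overline\theta_N{\leq}\theta_*$ almost surely and, by~\eqref{eq:loads},
\begin{equation}\label{eq:prod}
\theta_*\sum_{j=1}^L\rho_j\leq\frac{(1+2\xi)(1+\xi)(1+w+L\xi)}{(1-\xi)(1+w-2\xi)}.
\end{equation}

We can now choose the parameters. Let $\sigma{=}\rho_2^*{+}\cdots{+}\rho_L^*$ and $\pi_j{=}\rho_j^*/\sigma$. Take $\rho^\circ{>}0$ with $|\rho^\circ{-}\rho_1^*|{\leq}\eps_0/2$ and $\rho^\circ/\sigma\notin\N$, and let $w{=}\sigma/\rho^\circ$. Take $\xi$ so small that $\xi\rho^\circ{\leq}\eps_0/2$ and that the right-hand side of~\eqref{eq:prod} is at most $1{+}\eps_0$. Then choose $V$ and $\eps$, and set $r_0{=}\eps/2$.

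Given $(c_j)$ and $b$, let $\mathcal U$ be the image of an open neighborhood given by Lemma~\ref{lem:open} under the multiplication of all service times by $\rho^\circ/q$. Assertion (1) follows from~\eqref{eq:loads}. Assertion (2) holds because a change of time unit does not modify $\overline\theta_N\sum_j\rho_j$.
\end{proof}

Finite mixtures of products of Erlang distributions are dense in $\mathcal P$, so $\mathcal U$ contains some of them. For these the network is a Markov process with a finite state space, and the theorem applies to its throughput under any invariant distribution. The set $\mathcal U$ also contains distributions with a smooth density and a compact support in $(0,\infty)^L$.

\begin{corollary}\label{cor:L}
For each $L{\geq}2$ and $b{\geq}0$, the largest constant $c$ such that
\[
\liminf_{N\to+\infty}\underline\theta_N\geq c/\max_j\rho_j
\]
holds almost surely for all $(c_j)$, all $\nu\in\mathcal P$ and all initial states is $c{=}1/L$.
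\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:bounds} with Theorem~\ref{thm:main} for $\rho_1^*{=}\cdots{=}\rho_L^*{=}1$.
\end{proof}

We return to the staffing problem of~\cite{BR}. For $L{=}2$, let $r{=}c_2$ and $r_c{=}\E(S_2)/\E(S_1)$. Let $\Phi_N(t)$ be the time average on $[0,t]$ of the fraction of blocked servers at level $1$.

\begin{corollary}\label{cor:two}
Let $L{=}2$ and $\eps_0{>}0$. For any $r{>}0$, any $\nu\in\mathcal P$ and all large $N$, almost surely,
\[
\limsup_{t\to+\infty}\Phi_N(t)\leq\frac{r_c}{r+r_c}+\eps_0.
\]
Conversely, let $k{>}0$. For all $r$ small enough and any $b{\geq}0$, there is a non-empty open set of distributions such that $|r/r_c{-}k|{\leq}\eps_0$ and, for all large $N$ and any initial state, almost surely,
\[
\liminf_{t\to+\infty}\Phi_N(t)\geq\frac{r_c}{r+r_c}-\eps_0.
\]
\end{corollary}
\begin{proof}
A server of level $1$ is either serving or blocked, so $\Phi_N(t)=1{-}\rho_1A(t)/(Nt)+o(1)$ by~\eqref{eq:U}. Moreover $\rho_1/\rho_2{=}r/r_c$. Apply Proposition~\ref{prop:bounds}, and Theorem~\ref{thm:main} with $(\rho_1^*,\rho_2^*){=}(k,1)$ and a sufficiently small tolerance.
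\end{proof}

For example, about half of the first-level operators can be blocked when $r$ is close to $r_c$, and about a third when the second level has twice as many operators as the threshold requires.

\subsection{The Network with Poisson Arrivals}\label{sec:poisson}
Jobs now arrive according to a Poisson process $\mathcal N$ with rate $\lambda N$, and wait outside the network until a server of level $1$ is free. The system is initially empty. The number of jobs waiting outside at time $t$ is $X(t)=\mathcal N(t){-}A(t)$. The limiting load of level $j$ is $\lambda\rho_j$.

\begin{theorem}[Stability and Metastability]\label{thm:open}
\leavevmode
\begin{enumerate}
\item If $\nu\in\mathcal P$ and $\lambda\sum_j\rho_j<1$, then, for all large $N$, $X(t)/t$ converges to $0$ almost surely.
\item If $\nu\in\mathcal P$ and $\lambda\max_j\rho_j<1$, there exists $\chi{>}0$ such that, with probability tending to $1$ as $N{\to}{+}\infty$, no job waits anywhere before time $e^{\chi N}$.
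\item In the setting of Theorem~\ref{thm:main}, let $\nu\in\mathcal U$ have a compact support in $(0,\infty)^L$. If $\lambda\sum_j\rho_j>1{+}\eps_0$, then, for all large $N$, almost surely,
\[
\liminf_{t\to+\infty}X(t)/t>0.
\]
\end{enumerate}
\end{theorem}
When the $\rho_j^*$ are equal and $\eps_0$ is small, (2) and (3) apply together with all loads close to $1/L$.
\begin{proof}
(1) Let $s{=}s(t)$ be the supremum of the times in $[0,t]$ at which $X$ vanishes. Level $1$ has no free server on $(s,t)$. By Lemma~\ref{lem:busy} and~\eqref{eq:U}, which remains valid,
\[
t-s\leq\sum_j\frac{U_j(t)-U_j(s)}{C_j}=\frac{A(t)-A(s)}{N}\sum_j\rho_j^N+o(t).
\]
Both $A(t){-}A(s)$ and $X(t)$ are at most $\mathcal N(t){-}\mathcal N(s){+}1=\lambda N(t{-}s){+}o(t)$. When $\lambda\sum_j\rho_j^N{<}1$, this gives $t{-}s{=}o(t)$ and then $X(t){=}o(t)$.

(2) Consider the same jobs with infinitely many servers at each level. Take $h{>}0$ such that $\lambda(\E(S_j){+}h)<c_j$ for all $j$. The number of jobs which are at level $j$ at some time of a given interval of length $h$ is a Poisson variable with mean at most $\lambda N(\E(S_j){+}h)$. For some $\chi{>}0$ and all large $N$, it reaches $C_j$ with probability at most $e^{-2\chi N}$. By a union bound over the levels and over $\lceil e^{\chi N}/h\rceil$ intervals, the two systems coincide up to time $e^{\chi N}$ with probability tending to $1$.

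(3) The support is bounded, so the quantity $D_0$ in~\eqref{eq:unif} is bounded over all reachable states. Hence there are $\theta{<}\lambda$ and $x{>}0$ such that, from any reachable state with no free server at level $1$, the saturated network admits at most $\theta Nt{+}x$ jobs by time $t$, for all $t$, with probability at least $1/2$. For $x$ large enough, the independent event $\{\mathcal N(t)\geq\theta Nt{-}x\text{ for all }t\}$ also has probability at least $1/2$.

As long as $X$ is positive, the network evolves as the saturated one. So, from any stopping time at which $X{>}2x$, the conditional probability that $X$ never vanishes again is at least $1/4$. At most $N$ jobs are admitted in an interval shorter than the minimal service time, whereas the numbers of arrivals in successive such intervals are unbounded. Therefore $X$ exceeds $2x$ at arbitrarily large times.

By repeated trials, almost surely $X$ stays positive after one of a countable family of stopping times. From then on the network is saturated, so that $\liminf_{t}X(t)/t\geq(\lambda{-}\theta)N$.
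\end{proof}

Assertion (2) suggests a remedy for the saturated network. Starting from the empty state, admit jobs only at the points of a Poisson process with rate $\lambda N$. As soon as a job waits inside the network, or a point finds no free server at level $1$, suspend admissions until the network is empty, and then start again.

\begin{corollary}\label{cor:pace}
Let $\nu$ have a bounded support, $0{<}\lambda{<}1/\max_j\rho_j$ and $\eps_0{>}0$. Under this admission rule, $\underline\theta_N\geq\lambda{-}\eps_0$ almost surely, for all large $N$.
\end{corollary}
\begin{proof}
The periods of admission are i.i.d., with a mean length at least $e^{\chi N}/2$ by Theorem~\ref{thm:open}(2). At most one point of the Poisson process is lost in each of them. Some job is being served whenever the network is not empty, so a suspension lasts at most $Q\sup|S|$, which is at most linear in $N$. The law of large numbers concludes the proof.
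\end{proof}

For the distributions with bounded support given by Theorem~\ref{thm:main} when the $\rho_j^*$ are equal, this rule multiplies the throughput by a factor arbitrarily close to $L$.

\end{document}
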